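# Limits of Low-degree Partitioning for Hereditary Induced Subgraph Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Halldórsson and Lau showed that every hereditary induced subgraph problem can be approximated within 1/⌈(Δ+1)/3⌉ on graphs of maximum degree Δ. We prove that the order 1/Δ is optimal. Unless NP ⊆ BPP, the largest induced subgraph that is an intersection graph of lines in a binary projective space cannot be approximated better than (9+o(1))/Δ. This also holds for a subclass recognizable in polynomial time.

Sharper bounds hold when the property may depend on Δ and on the target ratio. Assume P ≠ NP, and consider the supremum of the ratios attainable for all polynomial-time recognizable hereditary properties. For every Δ ≥ 3 it lies between 3/(Δ+1) and 4/(Δ+1). It equals 3/4 when Δ = 3. On line graphs we determine it for every Δ ≥ 3; for even Δ it is 4/(Δ+2).

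## 1 Introduction

A graph property Π is *hereditary* if it is preserved under vertex deletion. The problem MAX-Π asks for a largest induced subgraph with property Π. Examples include the problems of finding a largest independent set, induced forest, or induced perfect subgraph.

Halldórsson and Lau [9, Theorem 9] handle all these problems by one method. They split a graph of maximum degree Δ into ⌈(Δ+1)/3⌉ parts of maximum degree two, solve each part exactly, and keep the best solution. This gives a ratio of about 3/Δ. For independent sets, semidefinite programming later gave Ω(log Δ/(Δ log log Δ)) [8]. It is therefore natural to ask whether every hereditary problem allows an improvement by an unbounded factor.

We show that the answer is no. Asymptotically, the general guarantee of [9] can be improved by a factor of at most 4/3 unless P = NP, even if a separate algorithm is designed for each property.

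The difficulty is that the input is an unlabelled graph. To enforce a constraint, the property must recognize it from the shape of a subgraph that retains only an O(1/Δ) fraction of the vertices. We give two ways of doing so. One uses linear dependencies among cliques, and the other uses small graphs that can be identified from any sufficiently large part.

**Our results** Section 2 contains definitions. In Section 3 we consider the intersection graphs of lines in binary projective spaces. These are the induced subgraphs of the Grassmann graphs J₂(r,2), the vector-space analogue of line graphs. For this fixed property, and for a subclass recognizable by Gaussian elimination, no ratio better than 9/Δ + O(Δ^{-3/2}) is possible for large Δ unless NP ⊆ BPP. This holds even when almost the whole input has the property. Both classes are closed under disjoint union.

In Section 4 we lower the constant by designing the property. Put

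$$\beta_\Delta=\frac1{\lfloor(\Delta+2)/2\rfloor}+\frac1{\lceil(\Delta+2)/2\rceil}.$$

This equals 4/(Δ+2) for even Δ and is always below 4/(Δ+1). For every Δ ≥ 3 and ε > 0, we give a polynomial-time recognizable hereditary property for which the ratio β_Δ + ε is NP-hard, even on line graphs. On cubic graphs the same construction gives 3/4 + ε.

Section 5 gives polynomial-time algorithms for all such properties, with ratio 3/(Δ+1) − ε in general and β_Δ − ε on line graphs. Thus both bounds of Section 4 are exact on their input classes. For general graphs with Δ ≥ 4, our bounds differ by a factor of less than 4/3.

**Previous results** Lund and Yannakakis [15] proved that all nontrivial hereditary problems are hard to approximate in general graphs. In terms of Δ, the strongest bound we know for any hereditary graph property is O(log²Δ/Δ), for independent sets. Austrin, Khot and Safra [3] proved it under the Unique Games Conjecture, and Bhangale and Khot [4] obtained NP-hardness under randomized reductions. Our bounds are stronger by a factor of order log²Δ.

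Hardness of order 1/Δ is known when constraints over a large alphabet are supplied with the input. Lee and Manurangsi [13] proved it for bounded-degree MAX 2-CSP, and Minzer and Zheng [16] obtained the optimal leading constant without the Unique Games Conjecture. The sampling step of Section 3 follows Trevisan [18], with the refinement from [13] of starting from a gap much larger than the final one.

The constants in Sections 4 and 5 have appeared in extremal graph theory. Edwards and Farr [5, 6] showed that nearly a 3/(Δ+1) fraction of the vertices can be chosen to induce components of bounded size. Haxell, Pikhurko and Thomason [11] showed that about 4/Δ cannot be exceeded. Line graphs of high-girth graphs were used in this setting by Alon, Ding, Oporowski and Vertigan [1]. These examples limit partitioning into small components. Our bounds apply to all polynomial-time algorithms.

## 2 Preliminaries

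Graphs are finite and simple, and Δ ≥ 3 is a constant.

**Induced subgraph problems** For a hereditary property Π, the problem MAX-Π is the following.

> **INSTANCE**: A graph G of maximum degree at most Δ.
> **SOLUTION**: A largest set S of vertices such that G[S] has property Π.

An algorithm has *ratio* ρ ≤ 1 if it runs in polynomial time and achieves at least ρ times the optimum. Our hardness results are unweighted, while our algorithms allow nonnegative vertex weights. The *(c,s)-gap problem* is to distinguish graphs with optimum at least c|V(G)| from those with optimum at most s|V(G)|.

**Linear equations** Let Γ = 𝔽₂ᵏ. A *system* is a list of equations X_u + X_v + X_w = b over Γ, each with three distinct variables. Repetitions are allowed. Its *value* is the largest fraction of the equations that one assignment satisfies.

**Theorem 1 (Håstad [10])** *For all k ≥ 1 and η > 0, it is NP-hard to distinguish systems of value at least 1 − η from systems of value at most 2⁻ᵏ + η.*

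**Projective line graphs** A *triple system* is a family of 3-element sets of points. It is *linear* if any two triples share at most one point. A *triangle* consists of three pairwise intersecting triples with no common point. The *intersection graph* has a vertex for each triple and an edge for each intersecting pair.

A *line* of 𝔽₂ʳ is a triple of distinct nonzero vectors with sum zero. Let PL be the class of intersection graphs of sets of lines, with r arbitrary. Let PL₀ be the subclass arising from sets of lines without a triangle. Both classes are hereditary, and direct sums show that both are closed under disjoint union.

**Observation 2** *The class PL₀ can be recognized in polynomial time.*

**Proof.** In a set of lines without a triangle, pairwise intersecting lines have a common point. Hence the maximal cliques of size at least two correspond to the points on at least two lines. Every edge lies in exactly one such clique, and every vertex in at most three.

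These two conditions can be checked by inspecting the common neighbors of each edge. If they hold, form a triple for each vertex from its cliques, adding private points as needed. This triple system has no triangle, and it is the only candidate up to isomorphism.

Let U be the 𝔽₂-span of the indicator vectors of its triples. Every assignment of vectors to points that sums to zero on each triple is a linear image of p ↦ **1**_p + U. So a representation exists exactly when these cosets are distinct and nonzero. Gaussian elimination decides this. ∎

## 3 Hardness for Projective Line Graphs

We turn a system of equations into a distribution on triples of points. If the value is high, one embedding of the points makes almost every triple a line. If it is low, a random sample has no embeddable subfamily with many more triples than there are points.

**The distribution** Give each variable one copy for each of its occurrences, and let V be the set of copies. To draw a *random equation* (u,v,w,b), choose an equation uniformly, order its variables randomly, and replace each by a uniformly random copy. The distribution is symmetric in u,v,w, and each of them is uniform on V. The value is unchanged: from an assignment to V, we recover an equally good one in expectation by choosing a random copy of each variable.

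Let Q ≥ 2|V| be a power of two with Q = O(|V|). We may take Q larger than any given constant. Identify V with a set of elements of 𝔽_Q of trace 1 over 𝔽₂. Then u+v+w ≠ 0 for all u,v,w ∈ V. Define

$$Z=\mathbb F_Q^3\times\mathbb F_Q^3\times\mathbb F_Q,\qquad S_v=\{(x,y,\langle x,y\rangle+v):x,y\in\mathbb F_Q^3\}.$$

The sets S_v are disjoint, and each has density 1/Q in Z. Our point set is

$$P=\bigcup_{v\in V}\bigl(S_v\setminus\{(0,0,v)\}\bigr)\times\Gamma .$$

Write N = |P|. A *fiber* is a subset {z} × Γ of P.

To draw a *random triple*, first draw a random equation (u,v,w,b). Choose (z,z′) ∈ S_u × S_v uniformly subject to z+z′ ∈ S_w, and choose a,a′ ∈ Γ uniformly and independently. The triple is

$$p=(z,a),\qquad p'=(z',a'),\qquad p''=(z+z',\,a+a'+b).$$

In coordinates, the condition z+z′ ∈ S_w reads

$$\langle x,y'\rangle+\langle x',y\rangle=u+v+w. \tag{1}$$

The left side is a nondegenerate alternating form on 𝔽_Q⁶, and the right side is nonzero. So (1) has (Q⁶−1)Q⁵ solutions, and each of p,p′,p″ is uniform on P. Given the equation and one point, each other point is uniform on a set of size 2ᵏQ⁵. Thus a random triple contains a given point with probability 3/N, and two given points with probability at most 6/(NQ⁵).

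The next lemma transfers the soundness of the system to this distribution. Its Fourier tail estimate is the Tomas–Stein argument, used in a similar role by Green [7].

**Lemma 3** *For all k and δ > 0 there are η > 0 and L with the following property. If the system has value at most 2⁻ᵏ + η and Q ≥ L, then every g : P → [−1,1] with mean zero on each fiber satisfies*

$$|\mathbb E\,g(p)g(p')g(p'')|\le\delta .$$

**Proof.** Call φ : V × Γ → [−1,1] *centered* if each φ(v,·) has mean zero. Define the symmetric trilinear form

$$B(\varphi_1,\varphi_2,\varphi_3)=\mathbb E\,\varphi_1(u,a)\,\varphi_2(v,a')\,\varphi_3(w,a+a'+b),$$

over a random equation and uniform a,a′. For centered φ, assign to each v independently the value a with probability 2⁻ᵏ(1+φ(v,a)). The expected value of this assignment is 2⁻ᵏ(1+B(φ,φ,φ)). Using both φ and −φ, we get |B(φ,φ,φ)| ≤ 2ᵏη.

For independent random signs s_i and ψ = Σ s_iφ_i, we have 6B(φ₁,φ₂,φ₃) = 𝔼[s₁s₂s₃B(ψ,ψ,ψ)]. If the φ_i are centered then so is ψ/3, and therefore

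$$|B(\varphi_1,\varphi_2,\varphi_3)|\le 5\cdot2^k\eta. \tag{2}$$

We now work in the group X = Z × Γ, whose characters take values ±1. Put T_v = S_v × Γ. Every nontrivial character has average at most Q⁻³ in absolute value on T_v. Indeed, the average is zero if the character is nontrivial on Γ. Otherwise its value at (x,y,t) ∈ Z is (−1)^{Tr(⟨α,x⟩+⟨α′,y⟩+λt)}. If λ = 0 the average is again zero. If λ ≠ 0, the average over x vanishes for all but one y.

Extend g by zero to X, and let h_v = Q·g·**1**_{T_v}. Its Fourier coefficient at ξ is the average of gξ over T_v. List the coefficients as c₁,c₂,… in decreasing absolute value, with characters ξ₁,ξ₂,…. Then |c₁| ≤ 1, and Σc_i² ≤ Q by Parseval's identity. For W = c₁²+…+c_i², the Cauchy–Schwarz inequality gives

$$W^2=\Bigl(\mathbb E_{T_v}\,g\sum_{l\le i}c_l\xi_l\Bigr)^2\le\mathbb E_{T_v}\Bigl(\sum_{l\le i}c_l\xi_l\Bigr)^2\le W(1+iQ^{-3}).$$

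Hence c_i² ≤ 1/i + Q⁻³. Splitting the sum at i = Q³, we obtain for every integer 1 ≤ L ≤ Q that

$$\sum_{i>L}|c_i|^3\le\sum_{i>L}(2/i)^{3/2}+Q\sqrt{2Q^{-3}}\le 8L^{-1/2}. \tag{3}$$

In particular, Σ|c_i|³ ≤ 9.

For a random equation and independent uniform q,q′ ∈ X, put

$$\Lambda=\mathbb E\,h_u(q)h_v(q')h_w(q+q'+(0,b))=\mathbb E\sum_\xi\hat h_u(\xi)\hat h_v(\xi)\hat h_w(\xi)\,\xi(0,b).$$

By the count of solutions to (1), Λ = (1−Q⁻⁶)·𝔼 g(p)g(p′)g(p″).

Let h′_v consist of the L largest terms of the Fourier expansion of h_v. By (3) and Hölder's inequality, replacing every h_v by h′_v changes Λ by at most 3·9^{2/3}·2L^{-1/6} ≤ 26L^{-1/6}.

We have |h′_v| ≤ L. Since g has mean zero on fibers, h′_v involves only characters that are nontrivial on Γ. So for each z ∈ Z, the function (v,a) ↦ h′_v(z,a)/L is centered. Fix the Z-coordinates of q and q′, which are independent of the equation, and apply (2). This gives

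$$|\Lambda|\le 26L^{-1/6}+5\cdot2^k\eta L^3 .$$

Choose L, and then η, so that each term is at most δ/4. ∎

An embedding may use a space of any dimension. To allow a union bound, we project it to a fixed dimension j.

**Definition 1** *A map f : P → 𝔽₂ʲ is* balanced *if, for every nontrivial character χ of 𝔽₂ʲ, the average over all fibers of |𝔼_a χ(f(z,a))| is at most 2^{−j−1}.*

**Lemma 4** *Let k = 4j+2.*

*(a) For every injection F : P → 𝔽₂ʳ there is a linear map A : 𝔽₂ʳ → 𝔽₂ʲ such that A∘F is balanced.*

*(b) Suppose the conclusion of Lemma 3 holds with δ = 2^{−j−4}. Then each balanced map sums to zero on a random triple with probability at most 2^{1−j}.*

**Proof.** (a) Choose A uniformly. For nontrivial χ and distinct points p,p′, the sign χ(A(F(p)+F(p′))) has mean zero. Hence the mean of χ∘A∘F on a fiber has expected square 2⁻ᵏ. The sum over χ of the averages in Definition 1 thus has expectation at most 2^{j−k/2} = 2^{−j−1}. Some A attains this bound.

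(b) For nontrivial χ, write χ∘f = μ + 2g, where μ is the mean on each fiber. Then g satisfies the hypothesis of Lemma 3. Given the equation and z,z′, the Γ-coordinates of the three points are uniform and pairwise independent. So all mixed terms vanish, and

$$\mathbb E\,\chi\bigl(f(p)+f(p')+f(p'')\bigr)=\mathbb E\,\mu(p)\mu(p')\mu(p'')+8\,\mathbb E\,g(p)g(p')g(p'')\le\mathbb E|\mu(p)|+8\delta\le2^{-j}.$$

The required probability is the average of the left side over all 2ʲ characters. The trivial character contributes 2⁻ʲ to this average, and the others together contribute at most 2⁻ʲ. ∎

A representation of an intersection graph need not respect the original points. We show that it does so after pendant triples are removed.

**Lemma 5** *Let S be a linear triple system on P with no triangle, whose intersection graph lies in PL. Then there are a subfamily S′ ⊆ S, with union P′, and an injection F of P into some 𝔽₂ʳ, such that F sums to zero on each triple of S′ and |S| − |S′| ≤ N − |P′|.*

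**Proof.** Repeatedly delete a triple having a point that lies in no other remaining triple, and let S′ be the result. Each deletion uncovers a point, which gives the inequality.

Let ℓ(e) be the line representing e. For p ∈ e ∈ S′, let I(e,p) be the set of vectors at which ℓ(e) meets the lines of the other triples of S′ through p. This set is nonempty. For distinct p,p′ ∈ e, the sets I(e,p) and I(e,p′) are disjoint. Otherwise another triple through p and another through p′ would coincide or intersect, violating linearity or forming a triangle with e.

As ℓ(e) has three elements, each I(e,p) is a single vector. If e,e′ ∈ S′ both contain p, then I(e,p) = ℓ(e) ∩ ℓ(e′) = I(e′,p). Call this vector F(p). Then F(e) = ℓ(e) for every e ∈ S′.

Suppose F(p) = F(p′) for distinct p,p′ ∈ P′. No triple of S′ contains both points. Take two triples of S′ through p and one through p′. Their lines have a common vector, so the triples intersect pairwise. By linearity they have no common point, a contradiction. Thus F is injective on P′. Extend it injectively to P, enlarging the space if necessary. ∎

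**Theorem 6** *There is an absolute constant C such that the following holds for all sufficiently large Δ, all ε > 0, and every hereditary property Π with PL₀ ⊆ Π ⊆ PL. The (1−ε, 9/Δ + CΔ^{-3/2})-gap problem for MAX-Π is NP-hard under randomized reductions. Hence no constant ratio above 9/Δ + CΔ^{-3/2} is attainable unless NP ⊆ BPP.*

**Proof.** Set d = ⌊Δ/3⌋+1, j = d(d+2) and k = 4j+2. Take L and η ≤ ε/20 from Lemma 3 with δ = 2^{−j−4}. Apply the construction to a system from Theorem 1, with Q ≥ max(L, 20d).

Sample M = ⌊dN/3⌋ independent random triples. At each point lying in more than d of them, delete the surplus. Also delete one triple from each pair sharing at least two points, and one from each triangle. Let H be the remaining family and G its intersection graph. Then H is linear and has no triangle, and G has maximum degree at most 3(d−1) ≤ Δ.

The number of sampled triples at a point has mean and variance at most d. So the expected total surplus is at most N√d. The expected numbers of bad pairs and of triangles are at most

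$$M^2\cdot3\cdot\frac6{NQ^5}\qquad\text{and}\qquad M^3\cdot\frac9N\cdot9\cdot\frac6{NQ^5},$$

whose sum is at most N. By Markov's inequality, with probability at least 0.9,

$$|H|\ge(d/3-21\sqrt d)N\ge M/2. \tag{4}$$

*High value.* Let σ be an assignment of value at least 1−η. Map each point (z,a) with z ∈ S_v to (z, a+σ(v)). This is an injection into the nonzero vectors of the binary space Z × Γ. It sends every triple drawn from a satisfied equation to a line.

With probability at least 0.9, at most 10ηM sampled triples come from violated equations. By (4), this is at most ε|H|. The other triples of H induce a graph in PL₀.

*Low value.* Fix P′ ⊆ P and a map f′ : P′ → 𝔽₂ʲ that extends to a balanced map on P. Put R = ⌈|P′|+N/d⌉. By Lemma 4(b), the probability that at least R sampled triples lie in P′ and have f′-sum zero is at most

$$\binom MR2^{(1-j)R}\le4^M2^{-jR}.$$

There are at most 2^{j|P′|} maps f′ for each P′. So the probability that this happens for some P′ and f′ is at most

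$$2^N4^M2^{-jN/d}\le2^{-N}.$$

Assume that it does not happen, and let S ⊆ H induce a graph in PL. Take S′, P′ and F from Lemma 5. By Lemma 4(a), some linear image of F is balanced, and it still sums to zero on each triple of S′. Hence |S′| < |P′|+N/d, and so |S| ≤ (1+1/d)N. By (4) and 3d > Δ,

$$\frac{|S|}{|H|}\le\frac{1+1/d}{d/3-21\sqrt d}\le\frac9\Delta+C\Delta^{-3/2}.$$

In both cases the reduction succeeds with probability greater than 2/3. ∎

## 4 Sharper Bounds from Identifiable Graphs

We now represent each equation by a graph of less than logarithmic size. Any sufficiently large part of this graph will identify the equation.

Fix integers a,b ≥ 2 and a rational ε ∈ (0,1), and put s = a+b. An *m-lift* of K_{a,b} replaces each vertex by m vertices and each edge by a perfect matching [2]. It is bipartite, with sm vertices and abm edges. Call a graph *dense* if it is connected and has at least 1+ε times as many edges as vertices.

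**Lemma 7** *There are rationals δ,c > 0 such that, for all large m, one can deterministically construct at least m^{cm} m-lifts of K_{a,b} in time m^{O(m)}, with these properties:*

*(i) every dense subgraph of one of the lifts has more than δm vertices;*

*(ii) no dense graph is isomorphic to a subgraph of two of the lifts.*

**Proof.** Choose the matchings uniformly and independently. Since m(m−1)⋯(m−i+1) ≥ (m/3)^i for i ≤ m, any e prescribed edges are present with probability at most (3/m)^e.

Choose δ so that 27s(9δ)^ε ≤ 1/4. For v ≤ δm and e = ⌈(1+ε)v⌉, the probability that some v vertices span at least e edges is at most

$$\binom{sm}v\binom{v^2}e\Bigl(\frac3m\Bigr)^e\le\Bigl(\frac{3sm}v\Bigr)^v\Bigl(\frac{9v}m\Bigr)^e\le4^{-v}.$$

Thus (i) fails with probability at most 1/3.

Put c = εδ/2, and suppose that fewer than m^{cm} lifts satisfying (i) and (ii) have been chosen. Each has at most 2^{abm} dense subgraphs. Such a subgraph, with v vertices and e edges, has e−v ≥ εδm. It therefore embeds in a random lift with probability at most

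$$(sm)^v(3/m)^e\le s^{sm}3^{abm}m^{-\varepsilon\delta m}.$$

The probability that any of them embeds is at most 2^{O(m)}m^{−cm} = o(1). So another lift can be added.

We find it by trying all (m!)^{ab} lifts. Both conditions can be tested exhaustively in time m^{O(m)}. ∎

**Theorem 8** *Let Δ ≥ 3 and ε > 0.*

*(a) There is a polynomial-time recognizable hereditary property whose (1−ε, β_Δ+ε)-gap problem is NP-hard on Δ-regular line graphs of bipartite graphs.*

*(b) There is such a property whose (1−ε, 3/4+ε)-gap problem is NP-hard on cubic bipartite graphs.*

**Proof.** Write β = β_Δ in (a). In (b), write β = 3/4 and Δ = 3. It suffices to obtain the gap (1−ε, β+2ε) for small rational ε. Choose k and η with 2⁻ᵏ+η ≤ ε. In (a), take a = ⌊(Δ+2)/2⌋ and b = ⌈(Δ+2)/2⌉. In (b), take a = b = 3.

Fix an integer K ≥ s/δ and a large integer m₀. Call m₀, Km₀, K²m₀, … the *levels*, and put n_m = ⌊m^{cm/4}⌋. There are at most 2ᵏn_m³ ≤ m^{cm} equations on n_m variables. At level m, assign to them distinct lifts from Lemma 7, in lexicographic order.

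No dense graph occurs in two assigned lifts. Within a level this is (ii). Across levels it follows from (i), since a lift at level m has only sm ≤ δKm vertices.

For each assigned lift R, we define a *piece* and its *marks*. In (a), the piece is the line graph of R, and its marks are the line graphs of the dense subgraphs of R. In (b), the piece is R, and its marks are its dense induced subgraphs. We claim:

1. A mark of one piece is not an induced subgraph of any other piece.
2. Every induced subgraph on at least a (1+ε)β fraction of the vertices of a piece contains a mark of that piece as an induced subgraph.

The first claim is immediate in (b). In (a) it follows from Whitney's theorem [19]: connected graphs with isomorphic nonempty line graphs are isomorphic, except for K₃ and K_{1,3}.

For the second claim in (a), the chosen vertices form a set of at least (1+ε)sm edges of R, so one of its components is dense. In (b), a set S of at least 9(1+ε)m/2 vertices spans at least 3|S|−9m ≥ (1+ε)|S| edges. Again one component is dense.

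Say that a graph F *names* an equation at level m if it contains a mark of the corresponding piece as an induced subgraph. Define the property as follows.

> F has property Π if its maximum degree is at most Δ and, for every level m with n_m ≤ |V(F)|, the equations that F names at level m have a common solution.

Deleting vertices can only remove levels and named equations. So Π is hereditary.

To recognize Π, note that each relevant level has m^m ≤ |V(F)|^{O(1)}. Its pieces and marks can therefore be listed in polynomial time. Marks are connected and have O(m) vertices. A graph F of bounded degree has at most |V(F)|·2^{O(m)} connected induced subgraphs of this size, and they can be enumerated and compared with the marks in polynomial time. Gaussian elimination then tests for a common solution.

Given a system from Theorem 1 with n variables, choose the first level with n_m ≥ n. Since n_{Km} ≤ n_m^{O(1)}, we have n_m ≤ n^{O(1)}. Repeat the whole list until it has at least n_m/ε equations. Let G be the disjoint union of their pieces, which all have the same order. Since marks are connected, claim 1 shows that a disjoint union of pieces names only the equations of those pieces.

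If the value is at least 1−η, the pieces of the satisfied equations form an induced subgraph with property Π on at least (1−ε)|V(G)| vertices.

Suppose the value is at most 2⁻ᵏ+η, and let F be an induced subgraph of G with property Π. If |V(F)| < n_m, then |V(F)| ≤ ε|V(G)|. Otherwise the equations named by F have a common solution, so they make up at most an ε fraction of the list. By claim 2, F contains less than a (1+ε)β fraction of every other piece. Hence |V(F)| ≤ (β+2ε)|V(G)|. ∎

## 5 Matching Algorithms

We finish by showing that both parts of Theorem 8 are tight. The plan is that of [9], with the partition replaced by a cover whose members have bounded components. We use the following decomposition.

**Lemma 9 (Klein, Plotkin and Rao [12])** *For every γ > 0 there is a D with the following property. From any planar graph with nonnegative edge weights, one can in polynomial time delete at most a γ fraction of the edge weight, so that vertices in the same remaining component have distance at most D in the original graph.*

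The first half of the next proof is the planarization argument of Edwards and Farr [6], combined with a weighted deletion rule of Sakai, Togasaki and Yamazaki [17].

**Lemma 10** *Fix Δ ≥ 3 and ε > 0. Let G have maximum degree at most Δ and nonnegative vertex weights y. Put ρ = β_Δ if G is a line graph, and ρ = 3/(Δ+1) otherwise. In polynomial time one can find a set of weight at least (ρ−ε)y(V(G)) that induces components of size bounded in terms of Δ and ε.*

**Proof.** In the general case, run the following procedure, where d(v) is the current degree.

> **while** the graph is nonempty **do**
> &emsp;**if** some v has d(v) ≤ 2
> &emsp;&emsp;**then** accept v, make its neighbors adjacent, and remove v
> &emsp;&emsp;**else** remove a vertex v minimizing y(v)/(d(v)(d(v)+1))

Consider the accepted weight plus the sum of y(v)·min(1, 3/(d(v)+1)) over the remaining vertices. An acceptance increases no degree, so it does not decrease this quantity. A rejection of v loses 3y(v)/(d(v)+1), while each neighbor u gains 3y(u)/(d(u)(d(u)+1)). By the choice of v, the gains cover the loss. Thus at least a 3/(Δ+1) fraction of the weight is accepted.

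The accepted vertices induce a planar subgraph of G. Indeed, when they are restored in reverse order, each is attached to at most one vertex or to the two ends of an edge, which may then be deleted.

Give each edge uv of this subgraph weight y(u)+y(v). Apply Lemma 9 with γ = ε/Δ, and remove both ends of every deleted edge. This loses weight at most εy(V(G)) and leaves components with at most Δ^{D+1} vertices.

If G is a line graph, compute a graph R whose line graph is G [14]. Each edge uv of R has d(u)+d(v) ≤ Δ+2, and hence 1/d(u)+1/d(v) ≥ β_Δ. Summing shows that any e edges of R cover at least β_Δe vertices.

The edge sets with at most one cycle in each component are the independent sets of the bicircular matroid. A connected subgraph with v vertices and e edges has rank min(v,e) ≥ β_Δe. So every edge set A has rank at least β_Δ|A|. Applying this to the sets {y ≥ t}, we see that the greedy algorithm finds an independent set with at least a β_Δ fraction of the weight. This set forms a planar graph of maximum degree at most Δ+1, and Lemma 9 with γ = ε completes the proof. ∎

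**Theorem 11** *Let Π be a polynomial-time recognizable hereditary property, and fix Δ ≥ 3 and ε > 0. Weighted MAX-Π can be approximated within 3/(Δ+1) − ε, and within β_Δ − ε on line graphs.*

**Proof.** Let G have n ≥ 2 vertices, let ρ be as in Lemma 10, and assume that ε is small and rational. Apply the lemma T = ⌈ε⁻² ln n⌉ times, obtaining sets S₁,…,S_T. Each time use y(v) = (1−ε)^{t(v)}, where t(v) counts the earlier sets containing v.

Each round multiplies the total of y by at most 1−ε(ρ−ε). So at the end, every vertex satisfies

$$(1-\varepsilon)^{t(v)}\le n\,e^{-\varepsilon(\rho-\varepsilon)T}.$$

Since −ln(1−ε) ≤ ε/(1−ε), it follows that t(v) ≥ (ρ−3ε)T. Some S_i therefore contains at least a ρ−3ε fraction of the weight of an optimal solution. By heredity, this part is itself a solution.

It remains to solve the problem exactly on each G[S_i]. Its components have bounded size, so only a constant number τ of connected graphs occur as its induced subgraphs. Every induced subgraph is described up to isomorphism by a vector in {0,…,n}^τ that counts components of each type. Dynamic programming over the components of G[S_i] finds the heaviest induced subgraph with each vector. We test these for Π and keep the best. Rescaling ε gives the theorem. ∎

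Let ρ(Δ) be the supremum of the ratios attainable at maximum degree Δ for every polynomial-time recognizable hereditary property, where the algorithm may depend on the property. Define ρ_L(Δ) in the same way for inputs that are line graphs. Theorems 8 and 11 give the following, with or without weights.

**Corollary 12** *If P ≠ NP, then ρ(3) = 3/4, and for every Δ ≥ 3,*

$$\frac3{\Delta+1}\le\rho(\Delta)\le\rho_L(\Delta)=\beta_\Delta<\frac4{\Delta+1}.$$
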